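# An Error Estimation Bound for Linear Discrimination of the Right Order for Every Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—For two-state linear discrimination with independent, identically distributed data, the expected largest deviation of the resubstitution estimate over all linear rules is determined, within absolute constant factors, for every distribution, dimension, and sample size. It is governed by the probabilities that an observation falls outside the affine hull of its predecessors. Estimating these probabilities gives distribution-free confidence intervals that adapt to the distribution and require only Gaussian elimination.**

## I. Introduction

An observation $X$ in $\mathbf R^d$ has an unknown state $\theta\in\{1,2\}$, and its distribution in state $i$ is $F_i$. The data consist of $n_i$ independent observations from $F_i$, $i=1,2$. A linear procedure uses the data, in any measurable way, to select $w$ and $w_0$, and then decides

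$$\hat\theta=\begin{cases}1,&\langle w,X\rangle\ge w_0\\ 2,&\langle w,X\rangle<w_0.\end{cases}\tag{1}$$

Let $L_i$ be the probability, given the data, that (1) errs on a new observation from $F_i$. The resubstitution estimate $\hat L_i$ is the fraction of the $i$th sample on which (1) errs.

Fix $i$, write $F=F_i$ and $n=n_i$, and let $\mu$ and $\hat\mu$ be the corresponding true and empirical measures. Every procedure satisfies

$$|\hat L_i-L_i|\le\Delta_n:=\sup_A|\hat\mu(A)-\mu(A)|,\tag{2}$$

where $A$ ranges over open and closed half-spaces, including $\emptyset$ and $\mathbf R^d$. Each such set is a pointwise limit of half-spaces with rational coefficients, which may be taken all open or all closed. Thus the supremum may be restricted to a countable class, and a procedure suited to $F$ comes arbitrarily close to equality in (2).

From the inequality of Vapnik and Chervonenkis [2], Devroye and Wagner [1] obtained

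$$P[|\hat L_i-L_i|\ge\epsilon]\le4(1+2^dn^d)e^{-n\epsilon^2/8}.\tag{3}$$

Devroye [3] raised the exponent to $2n\epsilon^2$. The results of Talagrand [4] and Haussler [5] give $E\Delta_n\le C\sqrt{d/n}$ with an absolute constant $C$, which is the right order for the worst $F$. Refinements for small error probabilities are given in [6], and Kontorovich and Larsen [7] recently constructed distributions for which these are tight for half-spaces. None of these results identifies the order of $\Delta_n$ for a given $F$. Rademacher penalties [8], [9] do adapt to $F$, but they are themselves suprema over all half-spaces, and evaluating such a supremum is NP-hard when $d$ may vary [10].

The question considered here is what should take the place of $d$ if the bound is to have the right order for *every* $F$. Let $X_0,X_1,\dots$ be independent with distribution $F$, let aff denote the affine hull, and put

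$$u_k=P[X_k\notin\operatorname{aff}(X_0,\dots,X_{k-1})],\qquad c_k=\sqrt k-\sqrt{k-1},\qquad k\ge1.$$

Both sequences are nonincreasing. Define the *effective dimension*

$$d_n=\Big(\sum_{k=1}^nc_ku_k\Big)^2.\tag{4}$$

Since $c_k$ is the integral of the decreasing function $1/(2\sqrt t)$ over $[k-1,k]$,

$$\sum_kc_kq_k\le\Big(\sum_kq_k\Big)^{1/2}\qquad\text{whenever }0\le q_k\le1.\tag{5}$$

Hence $d_n\le E\dim\operatorname{aff}(X_0,\dots,X_n)\le\min(d,n)$.

*Theorem 1:* For all $d,n\ge1$ and every distribution $F$ on $\mathbf R^d$,

$$\frac1{4\pi}\sqrt{\frac{d_n}n}\le E\Delta_n\le7\sqrt{\frac{d_n}n}.\tag{6}$$

Every linear procedure satisfies

$$P\big[|\hat L_i-L_i|\ge7\sqrt{d_n/n}+t\big]\le e^{-2nt^2},\qquad t>0,\tag{7}$$

and some linear procedure, depending on $F$ and $n$, satisfies

$$P\big[|\hat L_i-L_i|\le\tfrac1{13}\sqrt{d_n/n}-t\big]\le e^{-2nt^2},\qquad t>0.\tag{8}$$

So the order of $E\Delta_n$ depends only on the affine dependencies among the observations. If $F$ has a density, then $d_n=\min(d,n)$, and $F$ is a worst case up to a constant factor. If $F$ is carried by affinely independent points, then $\Delta_n$ is the total variation distance, whose expected order was found by Berend and Kontorovich [11].

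The gain over $\sqrt{d/n}$ can be arbitrarily large. Suppose that the $j$th coordinate of $X$ is nonzero with probability $p_j$, with any dependence among coordinates. Counting the coordinates that occur in $X_0,\dots,X_k$ gives $u_1+\dots+u_k\le\sum_j\min(1,2kp_j)$. Summation by parts and (5) then give

$$\sqrt{d_n/n}\le\sum_j\min\big(2p_j,\sqrt{2p_j/n}\big).$$

If $p_j\le j^{-a}$, this is $O(n^{-1/2})$ for $a>2$ and $O(n^{1/a-1})$ for $1<a<2$, uniformly in $d$. Such data can span on the order of $n^{1/a}$ dimensions. Thus even replacing $d$ by the rank of the data would lose a power of $n$.

The effective dimension need not be known. For a sample $X_1,\dots,X_n$, with indices read modulo $n$, let $\hat u_k$ be the fraction of the $n$ indices $j$ for which $X_{j+k}\notin\operatorname{aff}(X_j,\dots,X_{j+k-1})$. Put

$$\hat d=\Big(\sum_{k=1}^{n-1}c_k\hat u_k\Big)^2.$$

Computing $\hat d$ takes one Gaussian elimination for each $j$.

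*Theorem 2:* For $n\ge2$ and $0<\delta<1$, and whatever $F$ may be, with probability at least $1-\delta$ all linear rules satisfy

$$|\hat L_i-L_i|\le7\sqrt{\frac{\hat d}{n-1}}+11\sqrt{\frac{\log(1/\delta)}n}.\tag{9}$$

The first term on the right has expectation at most $7\sqrt{2d_n/n}$.

By (6), that expectation is within an absolute factor of $E\Delta_n$ for each $F$. The proof also gives a small leading constant in the worst case.

*Theorem 3:* For all $d,n\ge1$, every $F$, every linear procedure, and $t>0$,

$$P\left[|\hat L_i-L_i|\ge\sqrt{\frac{2(d+1)}n}+2\Big(\frac{d+1}n\Big)^{2/3}+t\right]\le e^{-2nt^2}.\tag{10}$$

The numerical constants in front of the dimension terms are not claimed to be best possible. These results also do not supersede [4] far out in the tail, or [6] for rules with small error.

All the probability bounds will follow from bounds on expectations by McDiarmid's inequality [12]. It states that if changing one of $n$ independent arguments changes a function $\xi$ by at most $B/n$, then each of $P[\xi-E\xi\ge t]$ and $P[\xi-E\xi\le-t]$ is at most $e^{-2nt^2/B^2}$. For $\Delta_n$ we have $B=1$.

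## II. The Upper Bounds

Let $\mathcal C$ be a countable class of measurable sets and $z$ a measurable map into a Euclidean space. Say that $z$ *represents* $\mathcal C$ if for all $x_1,\dots,x_m$ there are numbers $a_1,\dots,a_m$ with the following property: for each $A\in\mathcal C$, some $v$ makes $\langle v,z(x_j)\rangle-a_j$ positive when $x_j\in A$ and negative otherwise. The same map then represents the class of complements.

Let $r(k)$ be the expected rank of $z(X_1),\dots,z(X_k)$, with $r(0)=0$, and interpolate linearly. Its increments are the probabilities that a vector leaves the span of its predecessors, so $r$ is nondecreasing and concave.

We shall show that if $z$ represents $\mathcal C$, $\lambda>0$, $m>n$ is an integer, and $K=n\lambda^2/8\le m$, then

$$E\sup_{A\in\mathcal C}(\hat\mu-\mu)(A)\le\frac{1/\lambda+1/6}{n\kappa_n(1-n/m)}\left[\sqrt K\int_0^K\frac{r(t)}{t^{3/2}}\,dt+\int_K^m\frac{r(t)}t\,dt\right],\tag{11}$$

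where $\kappa_n=1-e^{-n}n^n/n!\ge1-(2\pi n)^{-1/2}$.

### A. Sign Patterns and Rank

Fix $x_1,\dots,x_m$, put $z_j=z(x_j)$, and let $T\subseteq\{-\frac12,\frac12\}^m$ consist of the vectors $(I_A(x_j)-\frac12)_{j\le m}$, $A\in\mathcal C$. Call $J\subseteq\{1,\dots,m\}$ independent if $(z_j)_{j\in J}$ is linearly independent. For $s>0$ define

$$Q(\tau)=\sum_{J\text{ independent}}\tau^{|J|},\qquad\mathcal E_s(q,q')=\sum_{h,h'\in T}q(h)q'(h')e^{-s^2|h-h'|^2/4}.$$

Let $1/\Gamma(s)$ be the minimum of $\mathcal E_s(q,q)$ over probability vectors $q$ on $T$. Then

$$|T|\le Q(1),\qquad\Gamma(s)\le Q(\tanh(s^2/8)).\tag{12}$$

The proof constructs a weighting in the sense of Leinster's magnitude [13]. A decomposition by faces of the magnitude of a hyperplane arrangement was given by Koizumi and Liu [14].

Coordinates with $z_j=0$ are constant on $T$ and can be dropped. Perturb the $a_j$, without losing any member of $T$, so that a family of the hyperplanes $\{v:\langle v,z_j\rangle=a_j\}$ has a common point only when its index set is independent. Enlarge $T$ to contain the patterns of all open cells of this arrangement. This can only increase $|T|$ and $\Gamma$.

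A *face* $\phi$ is a maximal nonempty set on which all the numbers $\phi_j=\frac12\operatorname{sgn}(\langle v,z_j\rangle-a_j)$ are constant. If $k(\phi)$ of these numbers vanish, then $\phi$ has codimension $k(\phi)$. By independence, all $2^{k(\phi)}$ ways of replacing the zeros by $\pm\frac12$ give members $h$ of $T$, and for these we write $h\succ\phi$. Two classical counting facts are needed.

1) For any nonempty open convex set, the sum of $(-1)^{k(\phi)}$ over the faces meeting it is 1. To see this, insert the hyperplanes one at a time. Each piece that is cut becomes two pieces of the same dimension and one of a dimension lower.

2) The number of faces whose zero set is $Z$ equals the number of independent sets containing $Z$. Indeed, a new hyperplane adds one cell for each cell of the arrangement induced on it. By induction, the number of cells is the number of families of hyperplanes having a common point, the empty family included. Apply this inside the intersection of the hyperplanes indexed by $Z$.

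Put $\rho=e^{-s^2/4}$ and $\tau=(1-\rho)/(1+\rho)=\tanh(s^2/8)$, and define the signed weights

$$\omega(h)=\sum_{\phi:\,h\succ\phi}\Big(\frac{-\rho}{1+\rho}\Big)^{k(\phi)}.$$

As $|h-h'|^2$ is the Hamming distance, every $h\in T$ satisfies

$$\sum_{h'}\omega(h')\rho^{|h-h'|^2}=\sum_\phi(-1)^{k(\phi)}\rho^{\#\{j:\,\phi_j\ne h_j\}}=1.$$

For the last equality, select each index independently with probability $1-\rho$. The power of $\rho$ is the probability that $\phi$ agrees with $h$ on the selected indices. The faces that do so partition a nonempty open convex set, so 1) applies. Next, by 2),

$$\sum_h\omega(h)=\sum_\phi(\tau-1)^{k(\phi)}=\sum_{J\text{ independent}}\ \sum_{Z\subseteq J}(\tau-1)^{|Z|}=Q(\tau).$$

Thus $\mathcal E_s(q,\omega)=1$ for every probability vector $q$, and $\mathcal E_s(\omega,\omega)=Q(\tau)$. The Gaussian kernel is positive semidefinite, so the Cauchy–Schwarz inequality gives $1\le\mathcal E_s(q,q)Q(\tau)$. Together with 2) for $Z=\emptyset$, this proves (12).

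Now $\tau Q'(\tau)/Q(\tau)$ is the mean size of a random independent set $J$ drawn with probability proportional to $\tau^{|J|}$. Reveal the indices in order. Deleting an element preserves independence, so each index belongs to $J$ with conditional probability at most $\tau/(1+\tau)$. We may therefore couple $J$ to lie inside a set $R$ that contains each index independently with that probability. Then $|J|$ is at most the rank of $(z_j)_{j\in R}$.

If the $x_j$ form a sample from $F$, that rank has mean $Er(|R|)\le r(m\tau)$. Integration in $\tau$ gives

$$E\log Q(\tau)\le\int_0^{m\tau}\frac{r(t)}t\,dt.\tag{13}$$

### B. A Gaussian Inequality

Let $G$ have the standard normal law $\gamma$ on $\mathbf R^m$, and put $\Phi(y)=\log\big(|T|^{-1}\sum_{h\in T}e^{\langle h,y\rangle}\big)$. We claim that

$$E\Phi(\beta G)\le\beta\int_0^\beta\frac{\log\Gamma(s)}{s^2}\,ds,\qquad\beta>0.\tag{14}$$

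Related information-theoretic bounds for Gaussian maxima and soft maxima appear in [15], [16]. The logarithms of exponential sums used below have bounded derivatives in $y$, which justifies the differentiations and integrations by parts.

For a probability vector $q$ on $T$, let

$$f_{q,s}(y)=\sum_hq(h)e^{s\langle h,y\rangle-ms^2/8}.$$

This is the density, relative to $\gamma$, of $sH+G$ when $H$ has law $q$ and is independent of $G$. The first step is to prove

$$\int f_{q,s}\log f_{q,s}\,d\gamma\ge\frac{ms^2}8-\log\Gamma(s).\tag{15}$$

We use Gross's method of differentiating a norm, and his logarithmic Sobolev inequality [17]. The latter states that if $g$ is a smooth positive probability density relative to a normal law $\gamma'$ with identity covariance, then $\int g\log g\,d\gamma'\le\frac12\int g|\nabla\log g|^2d\gamma'$.

For $\alpha\ge1$, set $t=s/\sqrt\alpha$, $f=f_{q,t}$, and $\Psi(\alpha,q)=\log\int f^\alpha d\gamma$. Give $(H,Y)$ the joint law

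$$e^{-\Psi}q(h)e^{t\langle h,y\rangle-mt^2/8}f(y)^{\alpha-1}\gamma(dy),$$

and put $\bar H=E[H\mid Y]=t^{-1}\nabla\log f(Y)$. Given $H=h$, the density of $Y$ relative to $N(th,I)$ is proportional to $f^{\alpha-1}$. Integration by parts gives $E[Y-tH\mid H]=(\alpha-1)tE[\bar H\mid H]$. Therefore

$$\partial_\alpha\Psi=E\log f(Y)-\frac t2E\langle H,Y-tH\rangle=E\log f(Y)-\frac{(\alpha-1)t^2}2E|\bar H|^2.\tag{16}$$

Suppose that $\alpha>1$ and that $q$ minimizes $\Psi(\alpha,\cdot)$. The first-order condition says that the integral of $f^{\alpha-1}$ under $N(th,I)$ is the same for all $h$ in the support of $q$. Its value must then be $e^\Psi$, so the conditional density above is exactly $e^{-\Psi}f^{\alpha-1}$. Applying the logarithmic Sobolev inequality and averaging over $H$, we get

$$(\alpha-1)E\log f(Y)-\Psi\le\tfrac12(\alpha-1)^2t^2E|\bar H|^2.$$

By (16), this says that $(\alpha-1)\partial_\alpha\Psi\le\Psi$. The continuous function $M(\alpha)=\min_q\Psi(\alpha,q)/(\alpha-1)$ thus has a nonpositive upper right derivative at every $\alpha>1$, and so is nonincreasing.

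Direct integration gives $M(2)=ms^2/8-\log\Gamma(s)$. For any fixed $q$, we have $\Psi(1,q)=0$, and by (16) the ratio $\Psi(\alpha,q)/(\alpha-1)$ tends to the left side of (15) as $\alpha\downarrow1$. This proves (15).

For the second step, put $U(y)=\Phi(\beta y)/\beta$ and $\Lambda(s)=\log\int e^{sU}d\gamma$, and fix $0<s\le\beta$. Now let $Y$ have density $e^{sU-\Lambda(s)}$ relative to $\gamma$. Given $Y$, choose $H=h\in T$ with probability proportional to $e^{\beta\langle h,Y\rangle}$, so that $E[H\mid Y]=\nabla U(Y)$. Let $q$ be the law of $H$ and let $\psi=\log f_{q,s}$, a convex function. With $G$ independent of $(H,Y)$, put

$$Y_t=tY+(1-t)sH+\sqrt{1-t^2}\,G,\qquad0\le t\le1.$$

Integration by parts in $G$ gives

$$\frac d{dt}E\psi(Y_t)=E\langle\nabla\psi(Y_t),Y-sH\rangle-tE\operatorname{tr}\nabla^2\psi(Y_t).$$

Given $H=h$, the Lebesgue density of $Y$ is proportional to $\exp(\beta\langle h,y\rangle-(\beta-s)U(y)-|y|^2/2)$. Integration by parts in $Y$ therefore gives

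$$tE\operatorname{tr}\nabla^2\psi(Y_t)=E\langle\nabla\psi(Y_t),Y-\beta H+(\beta-s)\nabla U(Y)\rangle.$$

Hence

$$\frac d{dt}E\psi(Y_t)=(\beta-s)E\langle\nabla\psi(Y_t),H-E[H\mid Y]\rangle\ge0.$$

For the sign, condition on $(Y,G)$, subtract from $\nabla\psi(Y_t)$ its value with $H$ replaced by $E[H\mid Y]$, and use the monotonicity of $\nabla\psi$.

The relative entropy of the law of $Y$ with respect to $\gamma$ is $s\Lambda'(s)-\Lambda(s)$. It is at least $E\psi(Y)$, because $\int e^\psi d\gamma=1$. By the interpolation and (15),

$$s\Lambda'(s)-\Lambda(s)\ge E\psi(sH+G)\ge\frac{ms^2}8-\log\Gamma(s).$$

Divide by $s^2$ and integrate over $(0,\beta)$. Since $\Lambda(\beta)=m\beta^2/8$ and $\Lambda(s)/s\to EU(G)$ as $s\downarrow0$, we obtain (14).

### C. Return to the Sample

Let $\eta=n/m$, let $N$ be a vector of $m$ independent Poisson variables of mean $\eta$, and let $\mathbf 1$ be the vector of ones. Define $b$ by $1/b=1/\lambda+1/6$. Comparing power series, with $2/(j+2)!\le(j+1)6^{-j}$, gives

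$$2(e^b-1-b)\le b^2/(1-b/6)^2=\lambda^2.$$

It follows that

$$E\Phi(b(N-\eta\mathbf 1))\le E\Phi(\lambda\sqrt\eta\,G).\tag{17}$$

To verify this, let $N_t$ have independent Poisson coordinates of mean $t\eta$, independent of $G$, and put $\xi_t=b(N_t-t\eta\mathbf 1)+\lambda\sqrt{(1-t)\eta}\,G$. With $e_j$ the $j$th unit vector,

$$\frac d{dt}E\Phi(\xi_t)=\eta\sum_jE\Big[\Phi(\xi_t+be_j)-\Phi(\xi_t)-b\,\partial_j\Phi(\xi_t)-\frac{\lambda^2}2\partial_j^2\Phi(\xi_t)\Big].$$

Weight each $h\in T$ in proportion to $e^{\langle h,\xi_t\rangle}$. The first three terms in the bracket are then the logarithmic moment generating function, at $b$, of the centered coordinate $h_j$, whose variance is $\partial_j^2\Phi(\xi_t)$. Since $e^{bx}\le1+bx+(e^b-1-b)x^2$ for $|x|\le1$, the bracket is nonpositive. This proves (17).

We have $\max_h\langle h,y\rangle\le\log|T|+\Phi(y)$. Let $x_1,\dots,x_m$ be a sample from $F$, and combine (12), (13), (14), and (17) with $\beta=\lambda\sqrt\eta$. Using $\tanh x\le x$ and $m\beta^2/8=K$, and changing the order of integration, we find

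$$b\,E\max_{h\in T}\langle h,N-\eta\mathbf 1\rangle\le\int_0^m\frac{r(t)}t\,dt+\int_0^K\frac{r(t)}t\Big(\sqrt{K/t}-1\Big)dt.\tag{18}$$

The right side is the bracket in (11).

The Poisson weights are removed by a variant of Hoeffding's comparison of sampling with and without replacement [18]. Draw indices independently and uniformly from $\{1,\dots,m\}$. Let $N$ count the first $\nu$ draws, where $\nu$ is an independent Poisson variable of mean $n$. Let $S$ be chosen uniformly among the $n$-element sets containing the first $n$ draws.

Then $S$ is a uniform $n$-element set. Given $S$, each of the first $n$ draws is uniform on $S$, and each later draw is uniform on $\{1,\dots,m\}$. As $E\min(\nu,n)=n\kappa_n$,

$$E[N-\eta\mathbf 1\mid S]=\kappa_n(I_S-\eta\mathbf 1).$$

Write $\hat\mu_m$ for the empirical measure of all $m$ observations, the first $n$ being the original sample. Jensen's inequality, used first given $S$ and then given the original sample, yields

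$$E\max_h\langle h,N-\eta\mathbf 1\rangle\ge n\kappa_nE\sup_{\mathcal C}(\hat\mu-\hat\mu_m)\ge n\kappa_n(1-\eta)E\sup_{\mathcal C}(\hat\mu-\mu).$$

With (18), this proves (11).

### D. Application to Half-Spaces

*Upper bound in Theorem 1:* Take $\lambda=\sqrt8$ and $m=3n$ in (11), so that $K=n$. By concavity, $\int_n^{3n}r(t)\,dt/t\le2r(n)$. Integration by parts then bounds the bracket by $2\sqrt n\int_0^nr'(t)t^{-1/2}dt$. Hence

$$E\sup_{\mathcal C}(\hat\mu-\mu)\le\frac{3.13}{\kappa_n\sqrt n}\sum_{k=1}^nc_k\,(r(k)-r(k-1)).\tag{19}$$

Fix $x_0$, and let $\mathcal C$ consist of $\emptyset$ and the rational half-spaces that omit $x_0$. On a finite set, each of these agrees with a set $\{x:\langle v,x-x_0\rangle>1\}$ having none of the points on its boundary. So $z(x)=x-x_0$ represents $\mathcal C$. Moreover,

$$\Delta_n\le\sup_{\mathcal C}(\hat\mu-\mu)+\sup_{\mathcal C}(\mu-\hat\mu).$$

Apply (19) to $\mathcal C$ and to the class of its complements, and average over $x_0$ with distribution $F$. The average of $r(k)-r(k-1)$ is $u_k$, so $E\Delta_n\le(6.26/\kappa_n)\sqrt{d_n/n}$. For $n\ge50$ we have $\kappa_n>0.94$, which suffices. For $n\le49$, convexity and $\Delta_1\le1-\mu(\{X_1\})$ give

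$$E\Delta_n\le E\Delta_1\le u_1\le\sqrt{d_n}\le7\sqrt{d_n/n}.$$

This proves the upper bound in (6), and (7) follows.

*Proof of Theorem 2:* We have $E\sqrt{\hat d}=\sqrt{d_{n-1}}\le\sqrt{d_n}$, which gives the last assertion. Also, $\sqrt{d_n/n}$ is the average of the nonincreasing numbers $u_1,\dots,u_n$ with weights $c_k$, so it is nonincreasing in $n$. By the upper bound in (6), the variable $\xi=\Delta_n-7\sqrt{\hat d/(n-1)}$ has $E\xi\le0$.

Put $\rho_{jk}=\dim\operatorname{aff}(X_j,\dots,X_{j+k})$. With $c_n$ read as zero in this formula,

$$\sqrt{\hat d}=\frac1n\sum_{j=1}^n\sum_{k=1}^{n-1}(c_k-c_{k+1})\rho_{jk}.$$

Changing $X_{j+l}$, where $0\le l<n$, affects $\rho_{jk}$ only for $k\ge l$, and then by at most 1. The $j$th inner sum thus changes by at most $c_{\max(l,1)}$. A given observation occupies each position $l$ once as $j$ varies, so $\sqrt{\hat d}$ changes by at most $(1+\sqrt{n-1})/n$. McDiarmid's inequality therefore applies to $\xi$ with $B=15$. Since $15/\sqrt2<11$, (9) follows.

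*Proof of Theorem 3:* Put $V=d+1$ and $y=(V/n)^{1/6}$. It suffices to prove $E\Delta_n\le y^3(\sqrt2+2y)$. If $V/n\ge1/8$, the right side is at least 1. We may thus assume $y^2<1/2$ and $n>16$.

The rational half-spaces are closed under complementation and are represented by $z(x)=(x,1)$, for which $r(t)\le\min(t,V)$. Take $\lambda=3y$ and $m=\lceil4n/y^3\rceil\le4.03n/y^3$. Then $V\le K\le m$, and the bracket in (11) is at most $4\sqrt{KV}+V\log(m/(e^2K))$. Furthermore,

$$\log\frac m{e^2K}\le\log\frac1{2y^5}\le\frac5{2y}+4\log2-5.$$

Since $n\ge2/y^6$, we also have $\kappa_n(1-n/m)\ge1-0.54y^3$. Hence

$$E\Delta_n\le y^3\,\frac{(1+y/2)(\sqrt2+0.84y-0.74y^2)}{1-0.54y^3}.$$

The product $(\sqrt2+2y)(1-0.54y^3)$ exceeds the numerator of this fraction by at least $y(0.45+0.32y-0.4y^2-1.08y^3)$. This is positive, since $0.4y^2\le0.32y$ and $1.08y^3<0.39$. Thus (10) holds.

## III. The Lower Bound

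The idea is to fit random signs by weighted least squares, with weights that spread the leverage over the observations. The choice of weights follows Barthe [19] and Forster [20].

Condition on $X_0,\dots,X_n$ and put $z_j=X_j-X_0$, $1\le j\le n$. Arrange these vectors in a uniformly random order, and keep each one that lies outside the span of its predecessors. The kept vectors form a basis of the span of $z_1,\dots,z_n$.

Let $\ell_j$ be the probability that $z_j$ is kept, and let $q_{jk}$ be the same probability given that $z_j$ stands in place $k$. Then $n\ell_j=\sum_kq_{jk}$, and the expectation of $q_{jk}$ over the sample is $u_k$. By (5),

$$E\sum_{j=1}^n\sqrt{\ell_j}\ge\sqrt{nd_n}.\tag{20}$$

Assume that some $z_j$ is nonzero, since otherwise every $\ell_j$ vanishes. Work in the span of the $z_j$, and for $t\in\mathbf R^n$ put

$$\Sigma(t)=\sum_je^{t_j}z_jz_j^{\mathsf T},\qquad g(t)=\log\det\Sigma(t)-\langle\ell,t\rangle.$$

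By the Cauchy–Binet formula, $\det\Sigma(t)$ is a combination, with positive coefficients, of the numbers $\exp(\sum_{j\in J}t_j)$ as $J$ runs over the bases. The vector $\ell$ is an average of indicators of bases. Hence $g$ is bounded below. Minimizing $g(t)+\varepsilon|t|^2$ and letting $\varepsilon\downarrow0$ shows that $|\nabla g|$ takes arbitrarily small values.

Now $\partial_jg=\Pi_{jj}-\ell_j$, where $\Pi$ is the orthogonal projection matrix with entries

$$\Pi_{jl}=e^{(t_j+t_l)/2}\langle z_j,\Sigma(t)^{-1}z_l\rangle.$$

Thus the diagonal of $\Pi$ can be brought arbitrarily close to $\ell$.

Let $G$ be standard normal in $\mathbf R^n$, independent of the observations, and put $\sigma_j=\operatorname{sgn}G_j$. For $v=\Sigma(t)^{-1}\sum_le^{t_l/2}G_lz_l$, the sign of $\langle v,z_j\rangle$ is that of $(\Pi G)_j$. If $z_j\ne0$, the correlation of $G_j$ and $(\Pi G)_j$ is $\sqrt{\Pi_{jj}}$. Sheppard's formula for the signs of a normal pair gives

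$$E_G[\sigma_j\operatorname{sgn}\langle v,z_j\rangle]=\frac2\pi\arcsin\sqrt{\Pi_{jj}}\ge\frac2\pi\sqrt{\Pi_{jj}}.$$

This also holds for $z_j=0$, with $\operatorname{sgn}0=0$. Writing $h_v(x)=\operatorname{sgn}\langle v,x-X_0\rangle$, we conclude from (20) that

$$E\sup_v\sum_{j=1}^n\sigma_jh_v(X_j)\ge\frac2\pi\sqrt{nd_n}.\tag{21}$$

The signs are removed by the usual desymmetrization argument. Put $D_k=kE\Delta_k$ and $D_0=0$. This sequence is nondecreasing by Jensen's inequality. Subtract $\int h_v\,d\mu$ from each $h_v(X_j)$ in (21), and separate the terms with $\sigma_j=1$ from those with $\sigma_j=-1$. Since $h_v$ is a difference of two indicators of half-spaces, each group contributes at most $2D_n$.

The subtracted part is at most $(1-\mu(\{X_0\}))|\sum_j\sigma_j|$ in absolute value, and this has mean at most $u_1\sqrt n$. Therefore

$$\frac2\pi\sqrt{nd_n}\le4D_n+u_1\sqrt n.\tag{22}$$

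It remains to absorb the last term. By Fubini's theorem, some $v$ satisfies $P[\langle v,X_0\rangle\ne\langle v,X_1\rangle]=u_1$. Consider the two open half-spaces on either side of a median of $\langle v,X\rangle$, and let $p\le1/2$ be the larger of their probabilities. The median has mass at least $1-2p$, so

$$u_1\le1-(1-2p)^2=4p(1-p).$$

Let $W$ be the centered number of observations in the half-space of probability $p$. Then $EW^2=np(1-p)$ and

$$EW^4=(1+3(n-2)p(1-p))\,EW^2\le nEW^2.$$

Hölder's inequality, in the form $(EW^2)^3\le(E|W|)^2EW^4$, gives

$$D_n\ge E|W|\ge\sqrt n\,p(1-p)\ge u_1\sqrt n/4.$$

The right side of (22) is thus at most $8D_n$, which proves the lower bound in (6).

Finally, enumerate the rules (1) with rational coefficients, and select the first one with $|\hat L_i-L_i|\ge(4\pi/13)\Delta_n$. Such a rule exists because $4\pi<13$. McDiarmid's inequality gives (8), and Theorem 1 is proved.

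## IV. Extensions

Suppose that $X$ is replaced in (1) by $\varphi(X)$, where $\varphi$ is a fixed measurable map into $\mathbf R^p$, as for polynomial discriminants. Theorems 1–3 then apply to the distribution of $\varphi(X)$, with $p$ in place of $d$. The number of features does not appear in (6)–(9).

Next, let the distribution and the dimension vary with $n$. By (6), $E\Delta_n\to0$ if and only if $d_n/n\to0$. Likewise, $E\Delta_n=O(n^{-1/2})$ if and only if $d_n$ stays bounded.

Suppose, finally, that $\theta\in\{1,2\}$ is random and that the data are $n$ independent copies of $(X,\theta)$. Let $L$ be the overall probability of error of (1), given the data, and let $\hat L$ be its resubstitution estimate. The error sets of the rational rules, together with their complements, are represented by $z(x,\theta)=(-1)^\theta(x,1)$.

The signs do not affect rank. The increments of $r$ are therefore $1,u_1,u_2,\dots$, with $u_k$ and $d_n$ now computed from the marginal distribution of $X$. The sum in (19) is at most $1+\sqrt{d_n}$, and $\kappa_n>0.9$ for $n>16$. Hence

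$$P\left[|\hat L-L|\ge\frac{4(1+\sqrt{d_n})}{\sqrt n}+t\right]\le e^{-2nt^2},\qquad t>0,\tag{23}$$

the case $n\le16$ being trivial. Since $r(t)\le\min(t,d+1)$, inequality (10) also holds for $|\hat L-L|$. Both bounds are valid for every joint distribution of $(X,\theta)$ and every method of choosing $w$ and $w_0$.

## References

[1] L. P. Devroye and T. J. Wagner, "A distribution-free performance bound in error estimation," *IEEE Trans. Inform. Theory*, vol. IT-22, pp. 586–587, 1976.

[2] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, pp. 264–280, 1971.

[3] L. Devroye, "Bounds for the uniform deviation of empirical measures," *J. Multivariate Anal.*, vol. 12, pp. 72–79, 1982.

[4] M. Talagrand, "Sharper bounds for Gaussian and empirical processes," *Ann. Probab.*, vol. 22, pp. 28–76, 1994.

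[5] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, pp. 217–232, 1995.

[6] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, vol. 62, pp. 516–527, 2001.

[7] A. Kontorovich and K. G. Larsen, "A fine-grained understanding of uniform convergence for halfspaces," arXiv:2605.06004, 2026.

[8] V. Koltchinskii, "Rademacher penalties and structural risk minimization," *IEEE Trans. Inform. Theory*, vol. 47, pp. 1902–1914, 2001.

[9] P. L. Bartlett, S. Boucheron, and G. Lugosi, "Model selection and error estimation," *Machine Learning*, vol. 48, pp. 85–113, 2002.

[10] D. S. Johnson and F. P. Preparata, "The densest hemisphere problem," *Theoret. Comput. Sci.*, vol. 6, pp. 93–107, 1978.

[11] D. Berend and A. Kontorovich, "A sharp estimate of the binomial mean absolute deviation with applications," *Statist. Probab. Lett.*, vol. 83, pp. 1254–1259, 2013.

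[12] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge: Cambridge Univ. Press, 1989, pp. 148–188.

[13] T. Leinster, "The magnitude of metric spaces," *Doc. Math.*, vol. 18, pp. 857–905, 2013.

[14] J. Koizumi and Y. Liu, "Magnitude homology of real hyperplane arrangements," arXiv:2604.03718, 2026.

[15] I. Zadik, "A Bayesian proof and interpretation of Talagrand's majorizing measure theorem," arXiv:2605.30321, 2026.

[16] Y. Chu and M. Raginsky, "Upper and lower bounds on expected soft maxima of Gaussian processes," arXiv:2606.22611, 2026.

[17] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, pp. 1061–1083, 1975.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[19] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, pp. 335–361, 1998.

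[20] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, pp. 612–625, 2002.
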